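# Where the Plateau Ends: Sharp Spectral-Norm Limits of Double-Binary Adapters on Sign-Plus-Noise Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

LoRDBA stores a rank-$r$ LoRA update as two sign matrices of inner dimension $R$, coupled by $\ell$ sets of channel-wise scales called envelopes. Its authors bound the error of sign rounding in a sign-plus-noise model and predict a plateau beyond $R=r$. We study the optimum over all signs and scales in that model, with Gaussian residuals of relative size $\zeta$, rank $r\to\infty$, and layer widths much larger than $r\log r$.

At $R=r$ and $\ell=1$, rescaled sign rounding is asymptotically optimal in spectral norm for every $\zeta$, and we compute its error. For sufficiently small $\zeta$, the spectral plateau exists and ends at $R=2r$. Every single-envelope adapter with $R\le(2-\epsilon)r$ has relative error at least $(1-\epsilon)\zeta$, whereas $R=2r$ achieves $0.75\zeta$. With $\ell$ envelopes, the error falls below the plateau already at $R=(1+1/\ell)r$. In the same small-noise regime, the Frobenius error has no plateau, and its optimum at $R=r$, $\ell=1$ is $\sqrt2\,\zeta$ to leading order.

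## 1 Introduction

Low-rank adapters are often served unmerged beside a frozen base model, so their size determines the cost of storing and swapping them. Fujisawa et al. [1] propose LoRDBA, which replaces both LoRA factors by sign matrices, called carriers, and keeps magnitudes in a few scale vectors. They prove that if the factors are signs plus noise of relative size $\zeta$, then keeping the signs gives relative Frobenius error $O(\zeta\sqrt{\log NM})$ on an $N\times M$ layer. Their relative spectral bound is larger by a factor $\sqrt r$.

These guarantees concern one adapter. They do not say whether different signs would do better. They also do not establish the plateau predicted in [1], according to which further carriers bring little improvement. For further envelopes, the analysis shows only that the best error cannot increase.

We answer these questions for Gaussian residuals, large rank and wide layers. Our main metric is the spectral norm, which is the largest output error over unit inputs.

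- **Sign rounding is optimal.** With $r$ carriers and one envelope, no adapter asymptotically improves on rescaled sign rounding, at any noise level (Theorem 1).
- **The plateau ends at two bits per weight.** For small noise and one envelope, the optimal error is essentially constant from $R=r$ until just below $R=2r$. At $R=2r$ it is lower by a quarter or more (Theorems 2 and 3).
- **Envelopes shorten the plateau.** For small noise and $R=1.5r$, a second envelope achieves an error that neither $0.49r$ further carriers nor a full-precision branch of rank $0.24r$ can reach (Corollary 4).

A shortage of bits does not explain the plateau. By Gaussian rate–distortion theory, an unrestricted quantizer with half an extra bit per entry would shrink the residual by a factor $\sqrt2$. The obstruction is that an adapter decodes its bits linearly.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. The orthogonal projection onto a subspace $F$ is $P_F$. Unless stated otherwise, $g$ is a standard Gaussian variable.

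**Adapters.** An adapter of carrier rank $R$ and envelope rank $\ell$ represents
$$\Delta W(\theta)=\sum_{i=1}^{\ell}\operatorname{diag}(\alpha^{(i)})\,B_1\operatorname{diag}(\beta^{(i)})\,B_2\operatorname{diag}(\gamma^{(i)}),$$
where $B_1\in\{\pm1\}^{N\times R}$ and $B_2\in\{\pm1\}^{R\times M}$. We allow arbitrary real scales. In the accounting of [1], a carrier costs $N+M$ sign bits and an envelope costs $16(N+R+M)$ bits.

**Factor model.** All results assume the following two conditions.

- **(A1) Signs plus Gaussian noise.** The target is $W=AB^\top$, where $A=\Sigma+\zeta\Xi\in\mathbb R^{N\times r}$ and $B=\Sigma'+\zeta\Xi'\in\mathbb R^{M\times r}$. The entries of $\Sigma,\Sigma'$ are uniform signs, those of $\Xi,\Xi'$ are standard Gaussian, and all are independent.
- **(A2) Wide layers.** The noise level $\zeta>0$ is fixed, $r\to\infty$, and $\min(N,M)/(r\log r)\to\infty$.

Condition (A1) is the Gaussian case of the model in [1] with unit magnitudes, except that $\zeta$ denotes a standard deviation rather than a sub-Gaussian norm. We write w.h.p. for "with probability tending to one".

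**Optimal error.** To compare signs with floats, we also permit a jointly optimized real branch $Z$:
$$\operatorname{err}(R,\ell,k)=\inf_{\theta,\ \operatorname{rank}Z\le k}\frac{\|W-\Delta W(\theta)-Z\|}{\|W\|}.$$
The infimum is taken after $W$ is drawn. LoRDBA itself is the case $k=0$.

## 3 Method

### 3.1 Rescaled Sign Rounding

At $R=r$ and $\ell=1$, we use
$$\Delta W=(1+\zeta^2)\operatorname{sign}(A)\operatorname{sign}(B)^\top.\tag{1}$$

### 3.2 Shared Refinement Carriers

The second construction lets one extra carrier refine $\ell$ latent coordinates, each on its own block of the matrix. Put
$$p=\Pr(|g|\le1),\qquad q=\sqrt{\frac{2}{\pi e}},\qquad t_\ell=\frac{q}{p(1-p^2/\ell)},\qquad \kappa_\ell=\sqrt{1-\frac{q^2}{\ell-p^2}}.$$
Numerically, $q/p<0.71<\kappa_1<0.7493$ and $\kappa_2<0.921$. The sequence $\kappa_\ell$ increases and stays below one.

Let $n=r-k$ be a positive multiple of $\ell$. The branch $Z$ stores the last $k$ rank-one terms of $AB^\top$ exactly. Index the other coordinates by pairs $j=(c,u)\in[n/\ell]\times[\ell]$. Give every row and column of $W$ an independent uniform label in $[\ell]$.

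**Carriers.** The $n$ base carriers are the corresponding columns $\sigma_j,\sigma'_j$ of $\Sigma,\Sigma'$. There are also $n/\ell$ refinement carriers. In a row $x$ with label $u$, refinement carrier $c$ has entry $\operatorname{sign}(\Sigma_{xj}+\Xi_{xj})$, where $j=(c,u)$. Columns are treated in the same way.

**Envelopes.** Take an orthogonal basis $f_1=\mathbf 1,f_2,\dots,f_\ell$ of $\mathbb R^\ell$ with $\|f_i\|^2=\ell$. The vectors $\alpha^{(i)}$ and $\gamma^{(i)}$ evaluate $f_i$ at the labels. Base carriers have weight $1-\zeta t_\ell p^2/\ell$ in the first envelope and zero in the others. Refinement carriers have weight $\zeta t_\ell$ in every envelope.

Since $\sum_if_i(u)f_i(u')=\ell\,\mathbf 1\{u=u'\}$, the result is
$$\Delta W=\sum_{j}\Big[(1-\zeta t_\ell p^2/\ell)\,\sigma_j\sigma_j'^\top+\zeta t_\ell\,z_jz_j'^\top\Big].\tag{2}$$
Here, for $j=(c,u)$, we set $(z_j)_x=\sqrt\ell\,\mathbf 1\{x\text{ has label }u\}\operatorname{sign}(\Sigma_{xj}+\Xi_{xj})$, and define $z'_j$ likewise.

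## 4 Theoretical Analysis

**Intuition.** Up to a row scale, a single-envelope adapter decodes every row by the same linear map of its signs. To improve on sign rounding in all directions, this map must resolve $r$ dimensions at scale $1$ and another $r$ at scale $\zeta$. We show that well-separated scales cannot share carriers.

**Theorem 1 (Exact optimum at one bit per weight).** *Assume (A1)–(A2). For every $\zeta>0$, in probability,*
$$\operatorname{err}(r,1,0)\longrightarrow\nu(\zeta):=\sqrt{\frac{\operatorname{Var}|1+\zeta g|}{1+\zeta^2}},$$
*and the adapter (1) attains this limit.*

We have $\nu(\zeta)\le\zeta$, with $\nu(\zeta)/\zeta\to1$ as $\zeta\to0$ and $\nu(\zeta)\to\sqrt{1-2/\pi}$ as $\zeta\to\infty$. The plug-in diagnostic of [1] estimates $\varrho=\sqrt{\operatorname{Var}|A_{11}|}/\mathbb E|A_{11}|$. Since $\nu=\varrho/\sqrt{1+\varrho^2}$, this ratio determines the optimum exactly.

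**Theorem 2 (The plateau).** *For every $\epsilon\in(0,1)$ there is $\zeta_0>0$ with the following property. Under (A1)–(A2) with $\zeta\le\zeta_0$, w.h.p.,*
$$\operatorname{err}(R,1,k)\ge(1-\epsilon)\zeta\qquad\text{whenever }R+2k\le(2-\epsilon)r.$$

**Theorem 3 (Leaving the plateau).** *Assume (A1)–(A2) and fix $\ell\ge1$. If $r-k$ is a positive multiple of $\ell$ and $R\ge(1+1/\ell)(r-k)$, then w.h.p.*
$$\operatorname{err}(R,\ell,k)\le\kappa_\ell\zeta+\zeta^2.$$

For one envelope and small noise, Theorems 2 and 3 meet at $R+2k=2r$. At this threshold, one full-precision rank is worth two carriers. The lower bounds in Theorems 1 and 2 remain valid if $B_2$ is an arbitrary real matrix.

Taking $\epsilon=0.01$ and $\ell=2$ separates the envelope ranks.

**Corollary 4 (Envelope separation).** *Assume (A1)–(A2), with $r$ even and $\zeta$ below an absolute constant. Then w.h.p. $\operatorname{err}(3r/2,2,0)\le0.93\zeta$, while $\operatorname{err}(R,1,k)\ge0.99\zeta$ whenever $R+2k\le1.99r$.*

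Thus a constant number of extra bits per channel, spent on an envelope, outperforms $\Omega(r)$ bits per channel spent on carriers or floats.

**Theorem 5 (Frobenius norm).** *For every $\epsilon>0$ there is $\zeta_0>0$ such that, under (A1)–(A2) with $\zeta\le\zeta_0$, w.h.p. for all $r\le R\le2r$,*
$$4-\frac{2R}r-\epsilon\ \le\ \inf_{\theta:\ \ell=1}\frac{\|W-\Delta W(\theta)\|_F^2}{\zeta^2\|W\|_F^2}\ \le\ 2-\frac2\pi\Big(\frac Rr-1\Big)+\epsilon.$$

**Consequences for the LoRDBA bound.** At $R=r$ the two sides agree up to $\epsilon$. In this regime, the guarantee of [1] therefore improves to $\sqrt2\,\zeta$ to leading order, and no choice of signs or scales improves it further. The upper bound decreases as soon as $R/r$ exceeds one, so the plateau concerns worst-case inputs and does not hold for the average input.

## 5 Related Work

**Binary matrix factorization.** Signed cut decompositions [2] and double binary factorization [3] fit scaled products of sign matrices. Multiple envelopes were introduced in [4], which finds the best envelope of a factor when its signs are fixed. LittleBit-2 [5] computes the row-wise distortion of sign rounding and reduces it by rotating the factors. Our lower bounds range over all signs and scales, and hence over all such rotations. The closest earlier result is the upper bound of [1].

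**Quantization lower bounds.** Zhang and Saab [6] and Saab, Zhang and Zhang [7] prove worst-case Frobenius lower bounds for quantized matrices with scales and low-rank corrections, by covering and volume arguments. Theorem 2 concerns a planted model and also uses the additive structure of the codebook. Shevchenko et al. [8] obtain the distortion $1-2/\pi$ at one bit per dimension for Gaussian sources and linear decoders, when the encoder is the sign of a linear map. Theorem 1 permits every encoder, but measures error in spectral norm.

**Proof techniques.** We use Maurey's empirical method [9], Pisier's regular ellipsoids [10], maximal-volume bases, and the classical extraction of nearly equilateral sets by Ramsey's theorem. The labels in Section 3.2 are a form of time-sharing, a standard device in information theory.

## 6 Conclusion

For wide sign-plus-Gaussian-noise updates of large rank, sign rounding is spectrally optimal at the default LoRDBA operating point. When the noise is small, it remains essentially optimal among single-envelope adapters until the carrier rank doubles. Additional envelopes lower this threshold by letting different rows use one carrier for different coordinates.

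**Limitations.** The results are asymptotic and concern reconstruction rather than downstream accuracy. Our $\zeta_0$ is very small, so Theorem 2 is not established at the ratios near $0.2$ reported in [1]. Theorem 1 has no such restriction. We prove no lower bound for $\ell\ge2$, and we do not determine the Frobenius optimum at large noise.

## Appendix A: Background

We use four published results.

**(T1) Singular values** [11, Theorem 4.6.1]. Let an $N\times d$ matrix have independent, centered, isotropic rows of bounded sub-Gaussian norm. With probability at least $1-2e^{-t^2}$, its singular values lie within $C(\sqrt d+t)$ of $\sqrt N$. The constant $C$ depends only on the sub-Gaussian bound.

**(T2) Small balls** [12, Corollary 2.4]. There is an absolute $c_0>0$ such that, for a uniform sign vector $\sigma$, a subspace $E$ and any point $y$,
$$\Pr\big(\|P_E\sigma-y\|\le\tfrac12\sqrt{\dim E}\big)\le2e^{-c_0\dim E}.$$

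**(T3) Regular ellipsoids** [10, Corollary 0.2]. There is an absolute $C_0\ge1$ with the following property. Every origin-symmetric convex body $K\subset\mathbb R^d$ admits a centered ellipsoid $\mathcal E$ such that, for all $t\ge1$, at most $e^{C_0d/t}$ translates of $t\mathcal E$ cover $K$, and at most $e^{C_0d/t}$ translates of $tK$ cover $\mathcal E$.

**(T4) Poincaré inequality** ([13] in dimension one, followed by tensorization). Let $a$ have independent entries, each distributed as $\mu\sigma+\lambda g$ with $\sigma$ a uniform sign independent of $g$ and $\lambda>0$. Every $1$-Lipschitz function of $a$ has variance at most $C(\mu,\lambda)$, in every dimension.

**Computing norms.** Suppose $X=[X_1,\dots,X_n]$ and $X'=[X'_1,\dots,X'_n]$ satisfy the hypotheses of (T1), with $N$ and $M$ rows and $O(r)$ columns. Then w.h.p., for all coefficient matrices $H_j$, the matrix $Y=\sum_jX_jH_jX_j'^\top$ satisfies
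$$\|Y\|=(1+o(1))\sqrt{NM}\max_j\|H_j\|,\qquad \|Y\|_F^2=(1+o(1))NM\sum_j\|H_j\|_F^2.\tag{3}$$
In particular, $\|W\|$ and $\|W\|_F/\sqrt r$ both equal $(1+o(1))(1+\zeta^2)\sqrt{NM}$.

**Reduction to one factor.** Call $\hat A$ an *$R$-bit factor* if $\hat A=\operatorname{diag}(\alpha)SL^\top$ with $S\in\{\pm1\}^{N\times R}$ and $L\in\mathbb R^{r\times R}$. Its rows are $\alpha_iLs_i$, and we may assume $\alpha_i\ge0$.

Put $\Gamma=B(B^\top B)^{-1}$ and $F=\ker(Z\Gamma)$, so that $\dim F\ge r-k$. For a single-envelope adapter,
$$(W-\Delta W-Z)\Gamma P_F=AP_F-\hat A$$
for some $R$-bit factor $\hat A$. By (T1), $\|\Gamma\|=(1+o(1))/\sqrt{(1+\zeta^2)M}$. Hence
$$\|AP_F-\hat A\|\le(1+o(1))\sqrt{(1+\zeta^2)N}\;\frac{\|W-\Delta W-Z\|}{\|W\|}.\tag{4}$$
This does not use that $B_2$ is binary.

## Appendix B: Optimality of Sign Rounding: Proof of Theorem 1

In this appendix, divide $A$ and $B$ by $\sqrt{1+\zeta^2}$. A row $a$ of $A$ then has entries $\mu\sigma+\lambda g$ with $\mu^2+\lambda^2=1$, and $\nu^2=\operatorname{Var}|a_1|<1$.

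We first show that two values cannot describe many well-spread projections of a row with relative error below $\nu$. We then find such projections on which each row of $\hat A$ takes only two values.

### B.1 Two-valued approximation

**Lemma 6 (One direction).** *For every $u\in\mathbb R^r$ and $c_1,c_2\in\mathbb R$, we have $\mathbb E\min_j(\langle a,u\rangle-c_j)^2\ge\nu^2\|u\|^2$.*

*Proof.* Assume $\|u\|=1$ and put $Y=\langle a,u\rangle-c$, where $c=(c_1+c_2)/2$. The expectation equals $\mathbb E(|Y|-|c_1-c_2|/2)^2$, which is at least $\operatorname{Var}|Y|$.

The function $\psi(t)=\mathbb E|\sqrt t+\lambda g|$ is concave, because $\psi'(t)=\Pr(|g|\le\sqrt t/\lambda)/(2\sqrt t)$ decreases. Conditioning on the signs and applying Jensen's inequality gives $\mathbb E|Y|\le\psi(\mu^2+c^2)$. Also $\mathbb EY^2=\mu^2+c^2+\lambda^2$. Therefore
$$\operatorname{Var}|Y|\ge V\big(\sqrt{\mu^2+c^2}\big),\qquad V(x):=\operatorname{Var}|x+\lambda g|.$$
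With $X=x+\lambda g$, we have $V'(x)=2\operatorname{Cov}(|X|,\operatorname{sign}X)$. This is nonnegative for $x\ge0$, since $\mathbb E[\operatorname{sign}X\mid|X|]=\tanh(x|X|/\lambda^2)$ is nondecreasing in $|X|$. Thus $\operatorname{Var}|Y|\ge V(\mu)=\nu^2$. ∎

Let $d(y)$ be the distance from $y\in\mathbb R^m$ to the set of vectors with at most two distinct entries.

**Lemma 7 (Many directions).** *Fix $K\ge1$ and $\epsilon>0$. For every sufficiently large fixed $m$, w.h.p. all $U\in\mathbb R^{r\times m}$ with $\|U\|\le K$ satisfy*
$$\Big(\frac1N\sum_{i=1}^Nd(U^\top a_i)^2\Big)^{1/2}\ge\nu\|U\|_F-\epsilon\sqrt m.$$

*Proof.* Fix $U$ and a small $\delta>0$. For $c=(c_1,c_2)$, let $f_c(a)=\operatorname{dist}(U^\top a,\{c_1,c_2\}^m)$. By (T4), $\operatorname{Var}f_c\le C$, where $C$ depends only on $K$ and $\zeta$. Lemma 6 gives $\mathbb Ef_c^2\ge\nu^2\|U\|_F^2$, so $\mathbb Ef_c\ge\nu\|U\|_F-\sqrt C$.

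By sub-Gaussian tails, $\|U^\top a\|_\infty\le m^{1/4}$ with probability tending to one as $m\to\infty$. On this event, a minimizing $c$ lies in $[-m^{1/4},m^{1/4}]^2$. A grid of mesh $\delta$ in this square has $O(\sqrt m/\delta^2)$ points, and rounding $c$ changes $f_c$ by at most $\delta\sqrt m$. At each grid point, Chebyshev's inequality bounds the probability of a deviation $\delta\sqrt m$ by $C/(\delta^2m)$. For large $m$, uniformly in $r$ and $U$, we obtain
$$\Pr\big(d(U^\top a)\ge\nu\|U\|_F-3\delta\sqrt m\big)\ge1-\delta.$$

By Hoeffding's inequality, at least $(1-2\delta)N$ rows satisfy this inequality, except with probability $e^{-2\delta^2N}$. Since $N/r\to\infty$, we may take a union bound over a spectral-norm $\delta$-net of $\{\|U\|\le K\}$, of size at most $(3K/\delta)^{rm}$. When $\|A\|\le2\sqrt N$, the left side of the claim is $2\sqrt m$-Lipschitz in $U$. The total loss is $O(K\delta\sqrt m)$, so a sufficiently small $\delta$ proves the lemma. ∎

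### B.2 Proof of Theorem 1

*Upper bound.* The variables $a_1$ and $\operatorname{sign}a_1$ are unit vectors in $L^2$ with inner product $\mathbb E|a_1|$. In an orthonormal basis of their span, each coordinate contributes a block $H_j$ to the error of (1) that is the difference of the two rank-one projections. Its norm is $\sqrt{1-(\mathbb E|a_1|)^2}=\nu$. Now apply (3).

*Lower bound.* Fix $0<\nu'<\nu$. By (4), it suffices to exclude, w.h.p., every $r$-bit factor with $\|A-\hat A\|\le\nu'\sqrt N$.

Suppose such a factor exists, and put $c=(1-\nu)/4$. By (T1), the singular values of $\hat A/\sqrt N$ lie in $[c,2]$. In particular, $L$ is invertible. Let $w_j$ be the columns of $L^{-\top}$ and put $y_j=\hat Aw_j$. The $i$th entry of every $y_j$ is $\pm\alpha_i$.

*Step 1: vectors in the range of $\hat A$ are spread out.* For a small fixed $\delta>0$, w.h.p. every submatrix of $A$ with at most $2\delta N$ rows has norm at most $c\sqrt N$. This follows from (T1) and a union bound over $e^{O(\delta\log(1/\delta))N}$ sets of rows.

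For every unit $u$, at least $2\delta N$ entries of $\hat Au$ have modulus at least $c$. Otherwise, separating those rows from the rest gives $\|Au\|\le(2c+\nu)\sqrt N=(1-2c)\sqrt N$, contrary to (T1).

Now let $y\ne0$ lie in the range of $\hat A$, with $\|y\|=\rho\sqrt N$. By rescaling, at least $2\delta N$ of its entries have modulus at least $c\rho/2$. At most $\delta N$ have modulus above $\rho/\sqrt\delta$. So at least $\delta N$ have modulus in $[c\rho/2,\rho/\sqrt\delta]$.

*Step 2: the distances occupy boundedly many scales.* For $j\ne l$, put $\rho_{jl}=\|y_j-y_l\|/\sqrt N>0$. Every nonzero entry of $y_j-y_l$ has modulus $2\alpha_i$. By Step 1, the interval $[c\rho_{jl}/2,\rho_{jl}/\sqrt\delta]$ contains $2\alpha_i$ for at least $\delta N$ rows. At most $1/\delta$ such intervals can be pairwise disjoint. Taking a maximal disjoint family shows that the numbers $\log\rho_{jl}$ lie in at most $1/\delta$ intervals, each of length $2\log(2/(c\sqrt\delta))$.

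*Step 3: a nearly equilateral set.* Choose $m\ge2$ from Lemma 7 with $K=1/c$ and $\epsilon=(\nu-\nu')/5$. Color the pair $\{j,l\}$ by $\lfloor\log_{1+1/m}\rho_{jl}^2\rfloor$. By Step 2, the number of colors is bounded independently of $r$. For large $r$, Ramsey's theorem gives $m$ indices, relabeled $1,\dots,m$, and a number $\rho$ with
$$\rho^2\le\rho_{jl}^2\le(1+1/m)\rho^2\qquad(1\le j<l\le m).$$

Let $H=I-\mathbf 1\mathbf 1^\top/m$ and $Y=[y_1,\dots,y_m]H/(\rho\sqrt N)$. The matrix $(\rho_{jl}^2/\rho^2)$ equals $\mathbf 1\mathbf 1^\top-I+Q$, where $Q$ has entries in $[0,1/m]$. Double centering gives $Y^\top Y=\frac12H(I-Q)H$. Thus
$$\|Y\|\le1,\qquad\|Y\|_F^2=\frac1{2m}\sum_{j\ne l}\frac{\rho_{jl}^2}{\rho^2}\ge\frac m4.$$

*Step 4: contradiction.* Put $U=[w_1,\dots,w_m]H/\rho$, so that $\hat AU=\sqrt NY$. Then $\|U\|\le1/c$ and $\|U\|_F\ge\sqrt m/4$. Each row of $\hat AU$ takes at most two values. Lemma 7 therefore gives
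$$\nu\|U\|_F-\epsilon\sqrt m\le\frac{\|(A-\hat A)U\|_F}{\sqrt N}\le\nu'\|U\|_F.$$
This forces $\epsilon\ge(\nu-\nu')/4$, a contradiction. ∎

## Appendix C: The Plateau: Proof of Theorem 2

The following proposition says that an accurate $R$-bit factor leaves the noise essentially uncorrected on a large subspace.

**Proposition 8 (Uncorrected noise).** *For every $\epsilon>0$ there is $\zeta_0>0$ such that, under (A1)–(A2) with $\zeta\le\zeta_0$, w.h.p. the following holds. Let $F\subset\mathbb R^r$ be any subspace, of dimension $n$, let $R\le2r$, and let $\hat A$ be any $R$-bit factor with $\|AP_F-\hat A\|_F\le2\zeta\sqrt{Nr}$. Then some subspace $E$ satisfies*
$$\dim E\ge\min(n,2n-R)-\epsilon r,\qquad\langle AP_F-\hat A,\Xi P_E\rangle\ge\zeta N(\dim E-\epsilon r).$$

In this appendix, balls and distances in $\mathbb R^r$ refer to the norm $|v|=\|v\|/\sqrt r$. A set $X$ is *$(\eta,\rho)$-thin on $E$* if $P_EX$ is covered by at most $e^{\eta r}$ balls of radius $\rho$.

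For an integer $b\ge17$, let $\dim_bK$ be the base-$b$ logarithm of the largest size of a subset of $K$ with pairwise distances greater than $8/b$. For a linear map $L:\mathbb R^R\to\mathbb R^r$ and $t>0$, put
$$K_t=\operatorname{conv}\{Ld/t:\ d\in\{0,\pm2\}^R,\ |Ld|\le t\}.$$
This is a symmetric convex subset of the unit ball.

### C.1 Separated scales use separate dimensions

**Lemma 9 (Two scales).** *If $h\ge1$ is an integer and $t'\le tb^{-h-1}$, then*
$$\dim_bK_t+\dim_bK_{t'}\le(1+2/h)R.$$

*Proof.* Take largest separated sets $\mathcal P\subset K_t$ and $\mathcal P'\subset K_{t'}$. Each $x\in\mathcal P$ is the mean of a random generator of $K_t$. An average of $b^2$ independent copies has mean squared distance at most $b^{-2}$ from $x$. Hence there is $z_x\in\mathbb Z^R$ with $\|z_x\|_\infty\le2b^2$ such that $y_x=Lz_x/(tb^2)$ satisfies $|y_x|\le1$ and $|y_x-x|\le1/b$. The points $y_x$ are more than $6/b$ apart. Define $z'_x,y'_x$ for $\mathcal P'$ in the same way, using $t'$.

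To strings $(x_0,\dots,x_{h-1})\in\mathcal P^h$ and $(x'_0,\dots,x'_{h-1})\in\mathcal P'^h$, assign $z=\sum_jb^j(z_{x_j}+z'_{x'_j})$. Then
$$\frac{Lz}{tb^2}=\sum_jb^jy_{x_j}+\frac{t'}t\sum_jb^jy'_{x'_j}.$$
If two first strings last differ at position $j$, their first sums differ by at least $6b^{j-1}-2\sum_{i<j}b^i\ge2/b$. The second terms differ by at most $4b^{h-1}t'/t\le4/b^2<2/b$. So $z$ determines the first string. It then determines the second sum, and by the same separation the second string.

The assignment is therefore injective. Since $\|z\|_\infty\le8b^{h+1}$,
$$(\#\mathcal P\cdot\#\mathcal P')^h\le(17b^{h+1})^R\le b^{(h+2)R}.\qquad∎$$

**Lemma 10 (A thin subspace).** *For $\eta,\rho\in(0,1)$ there is an integer $b_0(\eta,\rho)\ge17$ with the following property. If $b\ge b_0$ and $K$ is a compact symmetric convex subset of an $n$-dimensional subspace $F\subset\mathbb R^r$, then $K$ is $(\eta,\rho)$-thin on some $E\subset F$ with $\dim E\ge n-\dim_bK-\eta r$.*

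*Proof.* Take the ellipsoid $\mathcal E$ of (T3) in the span of $K$, and put $t=C_0/\eta$. Let $m$ be the number of its semiaxes longer than $\rho/t$.

The set $K$ is covered by $b^{\dim_bK}$ balls of radius $8/b$, so $\mathcal E$ is covered by $e^{C_0r}b^{\dim_bK}$ such balls. Projecting onto the long axes and comparing volumes gives
$$\Big(\frac{\rho b}{8t}\Big)^m\le e^{C_0r}b^{\dim_bK}.$$
Thus $m\le\dim_bK+r(C_0+\log(8t/\rho))/\log b$, which is at most $\dim_bK+\eta r$ for large $b$.

Let $E$ be the orthogonal complement of the long axes in $F$. At most $e^{\eta r}$ translates of $t\mathcal E$ cover $K$, and $P_E$ maps each into a ball of radius $\rho$. ∎

### C.2 The codebook near a sign vector

Fix $\eta\in(0,1/2)$ and a linear map $L:\mathbb R^R\to F$, where $\dim F=n$ and $R\le2r$. Call $\tau>0$ *heavy* if a uniform $\sigma\in\{\pm1\}^r$ satisfies
$$\Pr\big(\exists s\in\{\pm1\}^R:\ |Ls/\tau-P_F\sigma|\le\eta\big)\ge e^{-\eta r}.$$
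In the next two lemmas, $r$ is large in terms of $\eta$, and $C_1,C_2$ are absolute constants.

**Lemma 11 (Heavy scales have full dimension).** *If $\tau$ is heavy and $b\ge b_0(\eta,\eta)$, then $\dim_bK_{4\tau}\ge n-C_1\eta r$.*

*Proof.* Apply Lemma 10 to $K_{4\tau}$ with $\rho=\eta$, obtaining $E$. If $|Ls/\tau-P_F\sigma|\le\eta$, then $|L(2s)|\le4\tau$, so $Ls/\tau\in2K_{4\tau}$. Hence $P_E\sigma$ lies in one of at most $e^{\eta r}$ fixed balls of radius $3\eta$. One of these balls has probability at least $e^{-2\eta r}$.

By (T2), either $\dim E\le36\eta^2r$ or $c_0\dim E\le2\eta r+\log2$. In both cases $\dim E=O(\eta r)$. Since $\dim_bK_{4\tau}\ge n-\dim E-\eta r$, the claim follows. ∎

**Lemma 12 (One subspace for all heavy scales).** *There is $\omega_0\in(0,\eta]$, depending only on $\eta$, with the following property. For every $0<\omega\le\omega_0$ there is $E\subset F$ with*
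$$\dim E\ge\min(n,2n-R)-C_2\eta r$$
*such that, for every heavy $\tau$ and every $x\in\mathbb R^r$, the set*
$$\{(Ls/\tau-x)/\omega:\ s\in\{\pm1\}^R\}\cap\{v:|v|\le1\}$$
*is $(\eta,\eta)$-thin on $E$.*

*Proof.* Put $C_2=2C_1+2$. If $2n-R\le C_2\eta r$, take $E=\{0\}$. If no scale is heavy, take $E=F$. Otherwise fix a heavy $\tau_0$ and put $h=\lceil4/\eta\rceil$, so that $(1+2/h)R\le R+\eta r$.

*Step 1: heavy scales are comparable.* Let $b_1=b_0(\eta,\eta)$ and $\Lambda=b_1^{h+1}$. If two heavy scales had ratio at least $\Lambda$, Lemmas 9 and 11 would give $2n-2C_1\eta r\le R+\eta r$, which we have excluded. So every heavy scale lies in $[\tau_0/\Lambda,\Lambda\tau_0]$.

*Step 2: the fine scale is thin.* Put
$$\rho=\frac\eta{2\Lambda^2},\qquad b=\max(b_1,b_0(\eta,\rho)),\qquad\omega_0=\min\Big(\eta,\frac{2b^{-h-1}}\Lambda\Big),\qquad t'=2\omega\Lambda\tau_0.$$
Then $t'\le4\tau_0b^{-h-1}$, and Lemmas 9 and 11 give $\dim_bK_{t'}\le R-n+(C_1+1)\eta r$. By Lemma 10, $K_{t'}$ is $(\eta,\rho)$-thin on a subspace $E\subset F$ of dimension at least $2n-R-C_2\eta r$.

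*Step 3: differences of codewords.* Let $v,v'$ belong to the set in the statement, with corresponding sign vectors $s,s'$. Then $|L(s-s')|\le2\omega\tau\le t'$. Consequently
$$v-v'\in\frac{t'}{\omega\tau}K_{t'}\subset2\Lambda^2K_{t'}.$$
The set thus lies in a translate of $2\Lambda^2K_{t'}$, which is $(\eta,\eta)$-thin on $E$. ∎

### C.3 A finite family of decoders

The decoder $L$ may depend on the data, and neither $L$ nor the row scales are bounded. The next lemma nevertheless permits a union bound.

**Lemma 13 (Discretization).** *For large $r$ and $R\le2r$, there are a family $\mathcal L$ of $e^{O(r^2\log r)}$ linear maps $\mathbb R^R\to\mathbb R^r$ and a set $\mathcal T\subset[0,\infty)$ of size at most $r^5$ with the following property. For every linear $L$ there is $\tilde L\in\mathcal L$ such that, whenever $\alpha\ge0$, $s\in\{\pm1\}^R$ and $|\alpha Ls|\le2$, some $\tilde\alpha\in\mathcal T$ satisfies $|\tilde\alpha\tilde Ls-\alpha Ls|\le15/r$.*

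*Proof.* Let $\mathcal T=\{0\}\cup\{(1+1/r)^j:j\in\mathbb Z,\ |j|\le2r^4\}$. If $Ls=0$, take $\tilde\alpha=0$. It remains to treat $\mathcal S=\{s\in\{\pm1\}^R:Ls\ne0\}$.

*Step 1: a maximal-volume basis.* Choose a basis $s_1,\dots,s_J\in\mathcal S$ of $\operatorname{span}\mathcal S$ that maximizes the volume spanned by the vectors $s_j/|Ls_j|$. Write $Ls_j=\lambda_ju_j$, with $|u_j|=1$ and $\lambda_1\ge\dots\ge\lambda_J>0$.

For $s=\sum_jc_js_j\in\mathcal S$, maximality and Cramer's rule give $|c_j|\lambda_j\le|Ls|$. Each $c_j$ is also a ratio of two $J\times J$ sign determinants. Every nonzero $c_j$ therefore satisfies $1/R!\le|c_j|\le R!$.

*Step 2: rounding.* Put $G=r^2(R!)^2$. Shorten large gaps by setting
$$\lambda'_1=1,\qquad\lambda'_{j+1}/\lambda'_j=\max(\lambda_{j+1}/\lambda_j,\,1/G).$$
Round $\lambda'_j\in[G^{-R},1]$ down to a power $\tilde\lambda_j$ of $1+r^{-2}$. Round $u_j$ to a point $\tilde u_j$ in an $r^{-2}$-net of the unit sphere. Define $\tilde Ls_j=\tilde\lambda_j\tilde u_j$, and let $\tilde L$ vanish on $\mathcal S^\perp$. Each triple $(s_j,\tilde\lambda_j,\tilde u_j)$ has $e^{O(r\log r)}$ possible values, which gives the bound on $\mathcal L$.

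*Step 3: the error.* Given $s\in\mathcal S$, let $j_0$ be the first index with $c_{j_0}\ne0$, and put $\chi=\lambda_{j_0}/\lambda'_{j_0}$. Note that $\lambda_{j_0}\le R!\,|Ls|$.

For $j\ge j_0$, either $\chi\lambda'_j=\lambda_j$, or a gap between $j_0$ and $j$ was shortened. In the second case $\lambda_j\le\chi\lambda'_j\le\lambda_{j_0}/G$, so $|c_j|\chi\lambda'_j\le|Ls|/r^2$. Thus the shortening and the two roundings each change the $j$th term by at most $|Ls|/r^2$. Summing over $J\le2r$ terms gives
$$|\chi\tilde Ls-Ls|\le6|Ls|/r.$$

Finally, $\alpha\chi\le2R!\,G^R\le e^{r^3}$ and $|\tilde Ls|\le R\cdot R!$. If $\alpha\chi<e^{-r^3}$, take $\tilde\alpha=0$. Otherwise round $\alpha\chi$ down to $\mathcal T$. Either choice adds at most $3/r$ to the error $12/r$. ∎

### C.4 Proof of Proposition 8

Choose $\delta\in(0,1/2)$ with $44\delta\le\epsilon$ and $C_2\delta^4\le\epsilon$. Set $\eta=\delta^4$, $\zeta_0=\delta\omega_0(\eta)$ and $\omega=\zeta/\delta$.

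Let $\mathcal F$ be a family of $e^{O(r^2\log r)}$ subspaces whose projections form a spectral-norm $1/r$-net of all orthogonal projections. Projections at distance less than one have equal rank.

*Step 1: a fixed decoder.* Fix $R$, $\tilde F\in\mathcal F$ and $\tilde L\in\mathcal L$. Let $E\subset\tilde F$ be given by Lemma 12 for $P_{\tilde F}\tilde L$. Let $\mathcal V(\sigma)$ consist of zero and all vectors
$$P_{\tilde F}(\alpha\tilde Ls-\sigma)/\omega,\qquad\alpha\in\mathcal T,\quad s\in\{\pm1\}^R,$$
that lie in the unit ball.

Call $\sigma$ *exceptional* if one of these vectors arises from an $\alpha>0$ for which $1/\alpha$ is not heavy. Since $\omega\le\eta$, this has probability at most $r^5e^{-\eta r}\le e^{-\eta r/2}$. Hence at most $\eta N$ rows of $\Sigma$ are exceptional, except with probability $2^Ne^{-\eta^2Nr/2}$.

Condition on such a $\Sigma$, and write $\sigma_i$ for its $i$th row. For a nonexceptional row, Lemma 12 shows that $P_E\mathcal V(\sigma_i)$ is covered by at most $e^{2\eta r}$ balls of radius $2\eta$ with centers in the unit ball. Form matrices $Q$ by choosing one center in each such row and zero in each exceptional row.

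There are at most $e^{2\eta Nr}$ such matrices, and each $\langle Q,\Xi\rangle$ is centered Gaussian with variance at most $Nr$. Except with probability $e^{-2\eta Nr}$, all these inner products are at most $3\sqrt\eta Nr$.

If $V$ has rows $v_i\in\mathcal V(\sigma_i)$, then some $Q$ satisfies $\|VP_E-Q\|_F^2\le(4\eta^2+\eta)Nr\le4\eta Nr$. On the event $\|\Xi\|_F\le2\sqrt{Nr}$, every such $V$ therefore satisfies
$$\langle V,\Xi P_E\rangle\le7\sqrt\eta\,Nr.\tag{5}$$
By (A2), $Nr/(r^2\log r)\to\infty$. So w.h.p. (5) holds for all $R,\tilde F,\tilde L$ simultaneously.

*Step 2: far rows.* Now take $F$ and $\hat A$ as in the proposition. Choose $\tilde F$ from the net and $\tilde L$ from Lemma 13, and let $E$ be the corresponding subspace. It has the required dimension.

Put $D=\hat A-\Sigma P_F$, so that $\|D\|_F\le4\zeta\sqrt{Nr}$. Call row $i$ *far* if $|D_i|>\omega/2$. There are at most $64\delta^2N$ far rows.

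The rows of $\Xi$ satisfy $\mathbb E\sum_i\big|\|\Xi_i\|^2-r\big|\le N\sqrt{2r}$. By Markov's inequality, w.h.p. every set of at most $64\delta^2N$ rows has $\sum\|\Xi_i\|^2\le81\delta^2Nr$. By Cauchy–Schwarz, far rows contribute at most $36\delta\zeta Nr$ to $\langle D,\Xi P_E\rangle$.

*Step 3: the other rows.* These have $|\alpha_iLs_i|\le2$. Take $\tilde\alpha_i$ from Lemma 13 and put $v_i=P_{\tilde F}(\tilde\alpha_i\tilde Ls_i-\sigma_i)/\omega$. Then
$$|\omega v_i-P_{\tilde F}D_i|\le16/r.$$
For large $r$, this gives $|v_i|\le1$, so $v_i\in\mathcal V(\sigma_i)$. Put $v_i=0$ on far rows. Since $E\subset\tilde F$, (5) yields
$$\langle D,\Xi P_E\rangle\le36\delta\zeta Nr+7\omega\sqrt\eta Nr+32N=43\delta\zeta Nr+32N.$$

Finally, $AP_F-\hat A=\zeta\Xi P_F-D$. By (T1) and $\|P_F-P_{\tilde F}\|\le1/r$, we have $\langle\Xi P_F,\Xi P_E\rangle=N(\dim E+o(r))$, uniformly. Hence, for large $r$,
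$$\langle AP_F-\hat A,\Xi P_E\rangle\ge\zeta N(\dim E-44\delta r).\qquad∎$$

### C.5 Proof of Theorem 2

Use Proposition 8 with $\epsilon^2/16$ in place of $\epsilon$, and require also $\zeta_0^2\le\epsilon$. Suppose some adapter and branch have relative error below $(1-\epsilon)\zeta$. By (4),
$$\|AP_F-\hat A\|\le(1-\epsilon/2)\zeta\sqrt N,$$
so the proposition applies.

Here $n\ge r-k\ge\epsilon r/2$ and $2n-R\ge\epsilon r$. Thus $\dim E\ge\epsilon r/4$, and
$$(1-\epsilon/4)\zeta N\dim E\le\langle AP_F-\hat A,\Xi P_E\rangle\le\|AP_F-\hat A\|\,\|\Xi\|\dim E.$$
Since $\|\Xi\|=(1+o(1))\sqrt N$, this is a contradiction. ∎

## Appendix D: Leaving the Plateau: Proof of Theorem 3

We analyze (2). Consider one entry $(\sigma,\xi,z)$ of the columns $(\sigma_j,\xi_j,z_j)$, where $\xi_j$ is the $j$th column of $\Xi$. Because $\mathbb E\operatorname{sign}(1+g)=p$ and $\mathbb E[g\operatorname{sign}(1+g)]=q$,
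$$\mathbb Ez^2=1,\qquad\mathbb E[z\sigma]=p/\sqrt\ell,\qquad\mathbb E[z\xi]=q/\sqrt\ell.$$
Define
$$\phi=z-\frac p{\sqrt\ell}\sigma,\qquad v=\xi-\frac{t_\ell p}{\sqrt\ell}\phi.$$
The choice of $t_\ell$ makes $\sigma,v,\phi$ pairwise orthogonal in $L^2$. Their squared norms are $1$, $\kappa_\ell^2$ and $1-p^2/\ell$. Substitution into (2) gives
$$W-Z-\Delta W=\zeta\sum_j\big(\sigma_jv_j'^\top+v_j\sigma_j'^\top-t_\ell\phi_j\phi_j'^\top\big)+\zeta^2\sum_j\xi_j\xi_j'^\top.$$

Given the label of a row, the triples for different $j$ are independent, centered and uniformly sub-Gaussian. After normalization, the rows are therefore independent, isotropic and sub-Gaussian. Equation (3) applies to the first sum with
$$H_j=\begin{pmatrix}0&\kappa_\ell&0\\\kappa_\ell&0&0\\0&0&-q/p\end{pmatrix},\qquad\|H_j\|=\kappa_\ell.$$
The second sum has norm $(1+o(1))\sqrt{NM}$. Dividing by $\|W\|=(1+o(1))(1+\zeta^2)\sqrt{NM}$ proves the theorem. Any unused carriers receive weight zero. ∎

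## Appendix E: Frobenius Norm: Proof of Theorem 5

*Upper bound.* Take
$$\Delta W=\Sigma\Sigma'^\top+\zeta\sqrt{2/\pi}\sum_{j\le R-r}\operatorname{sign}(\xi_j)\sigma_j'^\top.$$
Apply (3) in an orthonormal basis of the span of $\sigma,\xi,\operatorname{sign}\xi$. An unrefined coordinate has $\|H_j\|_F^2=2\zeta^2+\zeta^4$. A refined one has $\|H_j\|_F^2=(2-2/\pi)\zeta^2+\zeta^4$. Summing and dividing by $\zeta^2\|W\|_F^2$ gives the bound.

*Lower bound.* Let $X=W-\Delta W$. We may assume $\zeta<1$ and $\|X\|_F^2\le2\zeta^2\|W\|_F^2$. Then $\|X\Gamma\|_F\le2\zeta\sqrt{Nr}$. The analogous bound holds for $X^\top\Gamma'$, where $\Gamma'=A(A^\top A)^{-1}$.

Apply Proposition 8 to both factors, with $F=\mathbb R^r$ and a small parameter $\epsilon'$. We obtain subspaces $E,E'$ whose dimensions sum to some $m\ge2(2r-R-\epsilon'r)$. The matrix
$$T=M\,\Xi P_E\Gamma^\top+N\,\Gamma'P_{E'}\Xi'^\top$$
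satisfies $\langle X,T\rangle\ge\zeta NM(m-2\epsilon'r)$.

By (T1), both $\|\Xi^\top\Gamma'\|$ and $\|\Xi'^\top\Gamma\|$ are at most $\zeta+o(1)$. The two terms of $T$ thus have inner product at most $(\zeta^2+o(1))NMr$, and
$$\|T\|_F^2\le NM\big(m+2\zeta^2r+o(r)\big).$$
Consequently
$$\|X\|_F^2\ge2\zeta\langle X,T\rangle-\zeta^2\|T\|_F^2\ge\zeta^2NMr\Big(4-\frac{2R}r-6\epsilon'-2\zeta^2-o(1)\Big).$$
Divide by $\zeta^2\|W\|_F^2=(1+o(1))\zeta^2(1+\zeta^2)^2NMr$, and choose first $\epsilon'$ and then $\zeta_0$ sufficiently small. ∎
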